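\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathcal R}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\bb}{\mathbf b}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\PP}{\mathbb P}


\begin{document}
\title{A Necessary and Sufficient Condition for Instantaneous Fault Detection in Analytic It\^o-Type Affine Systems with State-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract-} This paper determines when a fault in an It\^o-type affine nonlinear system can be detected without error and without delay, for every disturbance and every initial state. The noise has any dimension and its coefficient depends on the state only. All coefficients are Lipschitz and real analytic or semialgebraic, and the input coefficients are bounded. Firstly, such a filter is shown to exist if and only if two copies of the system have no \emph{masking manifold}, an object defined by first-order conditions. The same criterion settles the exact reconstruction of states and faults, and gives the Pareto set of the almost sure $H_-/H_\infty$ problem with unknown initial state. It is decidable for semialgebraic systems defined over the rationals. Secondly, although the exact filters are only measurable, reconstructible states and moving averages of reconstructible faults are approximated by finite-dimensional Lipschitz filters. The $L_2$-gain of the error can be made arbitrarily small if the system is linear and stable. Finally, for independent constant input directions, no feedthrough and a generic rational noise coefficient, one sensor suffices exactly when the disturbances, faults and Wiener processes together do not outnumber the states.

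\section{Introduction}

A fault detection filter (FDF) turns the measured output into a residual that should react to faults and ignore disturbances. The first question about a plant is whether this can be done perfectly. For deterministic systems this is the fundamental problem of residual generation. Its geometric theory is due to Massoumnia, Verghese and Willsky \cite{MVW} in the linear case and to De Persis and Isidori \cite{DI} in the affine nonlinear case. When perfect decoupling is impossible, one trades the disturbance attenuation level $\gamma$ against the fault sensitivity level $\delta$ \cite{Ding}.

For affine nonlinear It\^o systems, Zhang, Deng, Zhang and Chen \cite{source} studied mixed $H_-/H_\infty$ FDFs by the methods of stochastic $H_\infty$ theory \cite{HP}. They proposed sufficient conditions in the form of coupled Hamilton-Jacobi inequalities (HJIs), and left open how to solve them and how to select the best pair $(\gamma,\delta)$. Sufficient conditions cannot tell whether a missed fault is caused by the design or by the plant. For that purpose one needs a stochastic counterpart of the geometric theory.

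Treating the noise as one more disturbance does not give this counterpart, because noise also carries information. The quadratic variation of an output reveals functions of the state, a fact used in filtering \cite{JL,CKX,CD} and, in iterated form, in finance \cite{Bar}. The closest work we know is that of Clark and Crisan \cite{CC}, who relate exact identification of a nondegenerate diffusion to an asymmetry property of the sensor. Van Handel \cite{vH} characterizes when the filter of an ergodic signal becomes exact as the observation noise vanishes. These works do not treat arbitrary unknown inputs, which cause two difficulties. One filter must serve a whole family of possibly mutually singular output laws. Moreover, two explanations of the same output record need not be semimartingales in a common filtration, so It\^o's formula cannot be used to compare them.

We overcome both difficulties for Lipschitz systems with analytic or semialgebraic coefficients, bounded input coefficients, and a noise coefficient that depends only on the state. The contributions are the following.

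$\bullet$ A filter that keeps its output between two prescribed semialgebraic functions of the current state, disturbance and fault exists if and only if there is no masking manifold (Theorem \ref{main}). No ellipticity or constant rank is assumed. The condition is tested on each ball by a recursion of at most $2n+1$ steps, where $n$ is the state dimension. It characterizes error-free instantaneous detection, and it yields all pairs $(\gamma,\delta)$ attainable almost surely from every initial state (Corollaries \ref{dich} and \ref{pareto}). No HJI has to be solved.

$\bullet$ Exact reconstruction of states or faults is equivalent to approximate reconstruction, in probability and with faults averaged over a window, by a stable linear filter followed by a Lipschitz map (Theorem \ref{finite}). For stable linear It\^o systems the error has arbitrarily small $L_2$-gain (Theorem \ref{gain}).

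$\bullet$ Let there be $n_v$ disturbances and $n_f$ faults with independent constant directions and no feedthrough, and $d$ Wiener processes. For a generic noise coefficient in a fixed rational family, one sensor permits exact detection if $n_v+n_f+d\le n$. Otherwise even the full state does not (Theorem \ref{count}). By contrast, a noise-free linear system needs at least $n_v+n_f$ sensors to recover its inputs. For quasi-linear systems with one linear noise term we give explicit rank tests (Theorem \ref{ranktest}).

Several tools are borrowed. The recursion is modelled on the zero dynamics algorithm \cite{Isi}, and the role of the Stratonovich drift is familiar from stochastic invariance \cite{DF}. The pathwise viewpoint follows \cite{Fol,FS}. The filter architecture is the Wiener-Laguerre model \cite{BC}, its static part is a McShane extension \cite{McS}, and the genericity argument is in the spirit of \cite{Aey}.

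Section 2 contains definitions and lemmas. Section 3 treats affine nonlinear systems, and Section 4 treats quasi-linear systems. Section 5 gives two examples, and Section 6 concludes.

The following notation is used. $M'$: transpose; $\im M$: range; $\|\cdot\|$: Euclidean or induced norm; $T_XM$: tangent space of a manifold $M$ at $X$; $DF$: Jacobian matrix; $D^2F[Q]$: the vector with entries $\operatorname{tr}(D^2F_i\,Q)$; $\rightharpoonup$: weak convergence in $L^2$; $K$: a constant that may change from line to line. Submanifolds are embedded and may have any dimension, including zero.

\section{Preliminaries}

Consider the It\^o system
\begin{equation}\label{sys}
\begin{cases}
dx=[a(x)+g(x)v+h(x)f]\,dt+\sigma(x)\,dw,\\
y=l(x)+m_v(x)v+m_f(x)f,
\end{cases}
\end{equation}
with state $x\in\R^n$, output $y\in\R^{n_y}$, disturbance $v\in\R^{n_v}$, fault $f\in\R^{n_f}$, and an unmeasured $d$-dimensional Wiener process $w$. Put $u=(v,f)$, and write $b(x,u)$ for the drift and $c(x,u)$ for the output map. With $\sigma_k$ the columns of $\sigma$, set
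$$
\Sigma=\sigma\sigma',\qquad b^\circ=b-\frac12\sum_{k=1}^d(D\sigma_k)\sigma_k .
$$
The following assumption is in force throughout.

\begin{assumption}\label{ass}
All coefficients of (\ref{sys}) are globally Lipschitz, $g,h,m_v,m_f$ are bounded, and $\sigma$ is $C^1$. Each entry of each coefficient is real analytic or semialgebraic.
\end{assumption}

A \emph{solution} may be defined on any filtered probability space carrying $w$. Its initial state is $\mathcal F_0$-measurable, and its input is progressively measurable with paths in $L^2_{loc}$.

\subsection{Definitions and lemmas}

\begin{definition}
A \emph{filter} is a rule $r(t)=\Psi(t,y1_{[0,t]})$, where $\Psi:[0,\infty)\times L^2\to[-\infty,\infty]$ is Borel. A \emph{specification} is a pair $\alpha\le\beta$ of semialgebraic functions of $(x,u)$ with values in $[-\infty,\infty]$. A filter \emph{meets} it if, for every solution, almost surely,
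$$
\alpha(x(t),u(t))\le r(t)\le\beta(x(t),u(t))\quad\text{for almost every }t.
$$
A semialgebraic function $\psi(x,u)$ is \emph{reconstructible} if some filter meets $\alpha=\beta=\psi$. Vectors are treated componentwise. The fault is \emph{instantaneously detectable} if $1_{\{f\ne0\}}$ is reconstructible.
\end{definition}

A bar marks a second copy of the system. For $X=(x,\bar x)\in\R^{2n}$ put
$$
\bb=\begin{bmatrix}b(x,u)\\ b(\bar x,\bar u)\end{bmatrix},\qquad
\bb^\circ=\begin{bmatrix}b^\circ(x,u)\\ b^\circ(\bar x,\bar u)\end{bmatrix},\qquad
\bs=\begin{bmatrix}\sigma(x)&0\\0&\sigma(\bar x)\end{bmatrix}.
$$

\begin{definition}
A nonempty $C^1$ submanifold $M\subset\R^{2n}$ is a \emph{masking manifold} for $(\alpha,\beta)$ if at every $X\in M$ there are $u,\bar u$ such that
\begin{itemize}
\item[\rm(M1)] $\|p\,\sigma(x)\|=\|\bar p\,\sigma(\bar x)\|$ for every row vector $(p,\bar p)$ that annihilates $T_XM$;
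\item[\rm(M2)] $\bb^\circ\in T_XM+\im\bs$;
\item[\rm(M3)] $c(x,u)=c(\bar x,\bar u)$ and $\alpha(x,u)>\beta(\bar x,\bar u)$.
\end{itemize}
\end{definition}

By (M1), the two noises can be coupled so as to move $X$ along $M$. By (M2), the drift does the same, up to a term that can be mistaken for noise. By (M3), the two copies give the same output but require different residuals.

We say that a $C^2$ submanifold $M$ has \emph{constant rank} if $\dim(T_XM+\im\bs)$ is locally constant on $M$. For a $d\times d$ matrix $O$ put $\Xi_O=\begin{bmatrix}I&O\\O'&I\end{bmatrix}$.

\begin{lemma}\label{ito}
Let $M$ have constant rank and be, near $X\in M$, the zero set of a $C^2$ submersion $F$. Put $G=DF\,\bs$. Then {\rm(M1)} and {\rm(M2)} hold at $(X,u,\bar u)$ if and only if, for some $O$ with $\|O\|\le1$,
\begin{equation}\label{itoform}
G\,\Xi_O=0,\qquad DF\,\bb+\tfrac12D^2F[\bs\Xi_O\bs']\in\im G .
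\end{equation}
In that case $O$ can be chosen orthogonal.
\end{lemma}
\textbf{Proof}: Write $G=[G_1\ G_2]$. Then (M1) means $G_1G_1'=G_2G_2'$. If this holds, then $G_1=-G_2O'$ for an orthogonal $O$, and $G\Xi_O=0$. Conversely, $G\Xi_O=0$ gives $G_1G_1'=-G_2(G_1O)'=G_2G_2'$.

Now let $G\Xi_O=0$ and $\|O\|\le1$. Write $\Xi_O=\sum_iz_iz_i'$. Then $Gz_i=0$, so $\bs z_i\in T_XM$. Since $G$ has locally constant rank on $M$, the orthogonal projector $\Pi$ onto $(\im G)^\perp$ is $C^1$ on $M$. Differentiate $\Pi G=0$ in the direction $\bs z_i$, multiply by $z_i$, and sum over $i$. The terms containing the derivative of $\Pi$ vanish, and we get
$$
\Pi\Big(D^2F[\bs\Xi_O\bs']+DF\sum_{j,k=1}^{2d}(\Xi_O)_{jk}(D\bs_j)\bs_k\Big)=0 .
$$
Here $(D\bs_j)\bs_k=0$ when the columns $j,k$ belong to different copies, so the sum equals $2(\bb-\bb^\circ)$. The second condition in (\ref{itoform}) is therefore equivalent to $\Pi DF\,\bb^\circ=0$, which is (M2). $\square$

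Next we isolate the properties of a single trajectory that will be needed. Fix $T>0$. A \emph{path} is a pair $\omega=(x,u)\in C[0,T]\times L^2[0,T]$, and its output is $c(x,u)$. Let $\tau_j=2^{-j}T$, $j\ge1$, and
$$
e_j(s)=x(s+\tau_j)-x(s)-\int_s^{s+\tau_j}b(x,u)\,dt .
$$
All such expressions are set to zero for $s>T-\tau_j$. Let $P(x)$ be the orthogonal projector onto $(\im\sigma(x))^\perp$.

\begin{definition}
A path is \emph{regular} if $\tau_j^{-1}P(x)e_j\rightharpoonup0$ and $\tau_j^{-1}e_je_j'\rightharpoonup\Sigma(x)$.
\end{definition}

This definition involves neither a Wiener process nor a probability measure. To quantify it, put $P_j=(I+\tau_j^{-4}\Sigma)^{-1}$ and
\begin{gather*}
W_j(s)=\tau_j^{-1}\Big(P_j(x(s))e_j(s),\ \ e_j(s)e_j(s)'-\int_s^{s+\tau_j}\Sigma(x)\,dt\Big),\\
\N(\omega)=\|x\|_{C^{1/5}}+\|u\|_{L^2}+\sup_j\|W_j\|_{L^2}+\sup_j2^{j/4}\Big\|\int_0^{\,\cdot}W_j\,ds\Big\|_{L^2},
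\end{gather*}
where $\|\cdot\|_{C^{1/5}}$ is the H\"older norm. A set of paths is called \emph{compact} if it is sequentially compact for uniform convergence of $x$ and weak convergence of $u$.

\begin{lemma}\label{typ}
\begin{itemize}
\item[\rm(a)] Every path with $\N<\infty$ is regular, and each set $\{\N\le\Lambda\}$ is compact.
\item[\rm(b)] Let $\kappa=\|a(0)\|+\|\sigma(0)\|$. There is $K$, depending only on $T$ and the system, with the following property. For every solution and all $\lambda,\Lambda>0$, with $R^2=\|x(0)\|^2+\int_0^T\|u\|^2dt$,
$$
\PP(\N>\Lambda)\le\PP(R>\lambda)+K\Lambda^{-4}E\big[(R\wedge\lambda+\kappa)^3+(R\wedge\lambda+\kappa)^8\big].
$$
In particular, $\N<\infty$ almost surely.
\end{itemize}
\end{lemma}
\textbf{Proof}: (a) If $\N<\infty$, then $W_j$ is bounded in $L^2$ and its primitives tend to zero, so $W_j\rightharpoonup0$. Since $PP_j=P$, the path is regular. A sequence in $\{\N\le\Lambda\}$ has a subsequence along which $x$ converges uniformly and $u$ weakly. As $b$ is affine in $u$, each $W_j$ converges pointwise and boundedly along it. Hence the limit satisfies $\N\le\Lambda$.

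(b) Replace $x(0)$ by $0$ if $\|x(0)\|>\lambda$, and switch off $u$ once $\|x(0)\|^2+\int_0^t\|u\|^2ds$ exceeds $\lambda^2$. This leaves the path unchanged on $\{R\le\lambda\}$ and makes the new $R$ at most $R\wedge\lambda$. It is thus enough to prove $E\N^4\le KE[(R+\kappa)^3+(R+\kappa)^8]$ for bounded $R$. Put
$$
S=\sup_{[0,T]}(\|x\|+\|\sigma(x)\|)+\|b(x,u)\|_{L^2}+\|u\|_{L^2},\qquad Y=S^{3/4}+S^2\ge S .
$$
The Burkholder-Davis-Gundy (BDG) and Gronwall inequalities give $ES^q\le KE(R+\kappa)^q$ for $q=3,8$. So we have to show $E\N^4\le KEY^4$.

The first two terms of $\N$ obey this bound by Kolmogorov's criterion, because $E\|x(t)-x(s)\|^4\le K|t-s|^2ES^4$. For the others, write $\tau=\tau_j$ and
$$
e_j(s)=\sigma(x(s))[w(s+\tau)-w(s)]+\int_s^{s+\tau}[\sigma(x(t))-\sigma(x(s))]\,dw(t).
$$
Singular values show that $\|P_j\sigma\|\le\min(\tau^2,\|\sigma\|)\le\tau^{1/2}\|\sigma\|^{3/4}$. Since $\sigma$ is Lipschitz, the conditional BDG inequality gives
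\begin{equation}\label{cond}
E[W_j(s)\,|\,\mathcal F_s]=0,\qquad E[\|W_j(s)\|^q\,|\,\mathcal F_s]\le KE[Y^q\,|\,\mathcal F_s],\quad q=2,4 .
\end{equation}
Suppose that $V(s)$ is $\mathcal F_{s+\tau}$-measurable and $E[V(s)|\mathcal F_s]=0$. For each $s\in[0,\tau)$, the variables $V(s+k\tau)$, $k\ge0$, are martingale differences. Burkholder's and Minkowski's inequalities then yield
\begin{equation}\label{mds}
E\Big\|\int_0^tV\,ds\Big\|^q\le K\tau^{q/2}\sup_sE\|V(s)\|^q,\quad t\le T,\ q=2,4 .
\end{equation}
Take $V=W_j$ and $q=4$. The fourth moment of the last term of $\N$ is at most $K\sum_j2^j\tau_j^2EY^4\le KEY^4$. Next take $V_j(s)=\|W_j(s)\|^2-E[\|W_j(s)\|^2|\mathcal F_s]$. By (\ref{cond}),
$$
\sup_j\|W_j\|_{L^2}^2\le K\int_0^TE[Y^2|\mathcal F_s]\,ds+\sup_j\Big|\int_0^TV_j\,ds\Big| .
$$
By (\ref{mds}) with $q=2$, the second moment of the right side is at most $K(1+\sum_j\tau_j)EY^4$. $\square$

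The next lemma replaces It\^o's formula for two explanations of the same record. It requires no joint law and no joint quadratic variation.

\begin{lemma}\label{tang}
Let $(x,u)$ and $(\bar x,\bar u)$ be regular paths, and let $M$ have constant rank. Then {\rm(M1)} and {\rm(M2)} hold at $(X(t),u(t),\bar u(t))$ for almost every $t$ with $X(t)\in M$.
\end{lemma}
\textbf{Proof}: By a countable covering, we may assume that $M$ is the zero set in an open ball of a submersion $F$ that is $C^2$ on the closed ball. Let $I=\{t:X(t)\in M\}$ and $I_j=I\cap(I-\tau_j)$. Continuity of translations gives $1_{I_j}\to1_I$ in $L^2$. Write
$$
\Delta_j(s):=X(s+\tau_j)-X(s)=\mathbf e_j(s)+\tau_j\bb_j(s),\qquad \mathbf e_j=(e_j,\bar e_j).
$$
Then $\bb_j\to\bb$ in $L^2$, and $\Delta_j,\mathbf e_j\to0$ uniformly.

By regularity, $Q_j=\tau_j^{-1}\mathbf e_j\mathbf e_j'$ is bounded in $L^2$. Pass to a subsequence with $Q_j\rightharpoonup Q$. Almost everywhere, $Q$ is positive semidefinite with diagonal blocks $\Sigma(x)$ and $\Sigma(\bar x)$. Such a matrix has the form $\bs\Xi_O\bs'$ with $\|O\|\le1$. Also $\tau_j^{-1}\Delta_j\Delta_j'-Q_j\to0$ in $L^1$.

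Uniformly on $I_j$, Taylor's formula at $X(s)$ gives
\begin{equation}\label{taylor}
0=DF\,\Delta_j+\tfrac12D^2F[\Delta_j\Delta_j']+o(\|\Delta_j\|^2).
\end{equation}
Multiplying by $\tau_j^{-1}\Delta_j'$, we find $1_{I_j}DF\,Q_j\to0$ in $L^1$. Thus $DF\,Q=0$ almost everywhere on $I$. There $G\Xi_OG'=0$, and hence $G\Xi_O=0$.

Let $\Pi$ again be the projector onto $(\im G)^\perp$, and write $\Pi DF=[p\ \ \bar p]$. Then $p\sigma(x)=0$ and $\bar p\sigma(\bar x)=0$. So, on $I$,
$$
\tau_j^{-1}\Pi DF\,\mathbf e_j=p\,\tau_j^{-1}P(x)e_j+\bar p\,\tau_j^{-1}P(\bar x)\bar e_j\rightharpoonup0 .
$$
Multiply (\ref{taylor}) by $\tau_j^{-1}1_{I_j}\Pi$ and integrate against a bounded function. In the limit we obtain $\Pi(DF\,\bb+\frac12D^2F[Q])=0$ almost everywhere on $I$. Lemma \ref{ito} completes the proof. $\square$

\begin{lemma}\label{rules}
Let {\rm(M1)} hold on $M$, let $\phi,\psi$ be scalar $C^1$ functions on $\R^n$, and put $\Gamma(\phi,\psi)=D\phi\,\Sigma\,D\psi'$.
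\begin{itemize}
\item[\rm(a)] If $\phi(x)=\phi(\bar x)$ and $\psi(x)=\psi(\bar x)$ on $M$, then $\Gamma(\phi,\psi)(x)=\Gamma(\phi,\psi)(\bar x)$ on $M$.
\item[\rm(b)] If $\phi(x)=0$ on $M$, then $D\phi(x)\sigma(x)=0$ on $M$. The same holds with $\bar x$ in place of $x$.
\end{itemize}
\end{lemma}
\textbf{Proof}: For (a), polarize (M1) and apply it to $(D\phi(x),-D\phi(\bar x))$ and $(D\psi(x),-D\psi(\bar x))$. For (b), apply (M1) to $(D\phi(x),0)$. $\square$

\subsection{Residual evaluation}

As in \cite{source}, an alarm is raised when $J_r(T)=(T^{-1}\int_0^Tr^2dt)^{1/2}$ exceeds a threshold $J_{th}$. To cover every decision logic, define
$$
\mathcal E(T)=\inf_{\mathcal A}\Big\{\sup_{\text{fault-free}}\PP(y|_{[0,T]}\in\mathcal A)+\sup_{\text{faulty}}\PP(y|_{[0,T]}\notin\mathcal A)\Big\}.
$$
Here $\mathcal A$ ranges over Borel subsets of $L^2[0,T]$. A solution is fault-free if $f\equiv0$, and faulty if $\int_0^T\|f\|dt>0$ almost surely.

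An alarm is decided on one record, so we also consider a pathwise form of the $H_-/H_\infty$ requirements. A filter \emph{attains $(\gamma,\delta)$ almost surely} if, for every solution and every $T$, with probability one,
\begin{equation}\label{as}
\int_0^Tr^2dt\le\gamma^2\!\int_0^T\|v\|^2dt\ \text{ if }f\equiv0,\qquad
\int_0^Tr^2dt\ge\delta^2\!\int_0^T\|f\|^2dt\ \text{ if }v\equiv0 .
\end{equation}
The value $r=\infty$ is allowed and represents a certain alarm. The \emph{mean square} requirements of \cite{source} are weaker: they ask for (\ref{as}) in expectation, with $T=\infty$ and $x(0)=0$.

\section{FDF for Affine Nonlinear Stochastic Systems}

Below, \emph{definable} means globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. We use the following facts \cite{DM}. The class is closed under first-order definitions. A definable family of nonempty sets has a definable selection. For each finite $q$, a definable set splits into finitely many $C^q$ cells on which given definable functions are $C^q$. Finally, $\dim(\overline Z\setminus Z)<\dim Z$ for nonempty definable $Z$.

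Fix a specification and an open ball $Z_0\subset\R^{2n}$. Given a nonempty $Z_i$, define
\begin{itemize}
\item $Z_i^\circ$: the points near which $Z_i$ is a $C^2$ manifold of dimension $\dim Z_i$ and of constant rank;
\item $Z_i^+$: the points of $Z_i^\circ$ at which (M1)--(M3), with $M=Z_i^\circ$, hold for some $u,\bar u$.
\end{itemize}
If $\dim Z_i^+=\dim Z_i$, the recursion is \emph{blocked}. Otherwise set
\begin{equation}\label{rec}
Z_{i+1}=(Z_i\setminus Z_i^\circ)\cup Z_i^+ .
\end{equation}
By the facts above, these sets are definable and $\dim(Z_i\setminus Z_i^\circ)<\dim Z_i$. So within $2n+1$ steps the recursion is blocked or reaches the empty set.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, the following are equivalent for every specification.
\begin{itemize}
\item[\rm(a)] Some filter meets the specification.
\item[\rm(b)] There is no masking manifold.
\item[\rm(c)] For every open ball $Z_0$, the recursion (\ref{rec}) reaches the empty set.
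\end{itemize}
If they fail, there are two solutions such that no filter meets the specification on both, and their output laws on $[0,T]$ are within $K\sqrt T$ in total variation for $T\le1$. Each has a deterministic initial state and a bounded input adapted to its own Wiener process.

If all coefficients are semialgebraic, the single choice $Z_0=\R^{2n}$ may be used in {\rm(c)}. If, in addition, they and the specification are defined over the rationals, then {\rm(a)} is decidable.
\end{theorem}
\textbf{Proof}: Firstly, we show that (b) and (c) are equivalent. If the recursion is blocked, then $Z_i^+$ contains a nonempty open subset of $Z_i^\circ$, which is a masking manifold. Conversely, let $Z_i$ contain a masking manifold $M$, and suppose that step $i$ is not blocked. If $M$ misses $Z_i^\circ$, then $M\subset Z_{i+1}$. Otherwise $M\cap Z_i^\circ$ is a nonempty open subset of $M$. It lies in $Z_i^+$, since (M1) and (M2) persist when the tangent space is enlarged. In both cases $Z_{i+1}$ contains a masking manifold. So the recursion cannot reach the empty set if $Z_0$ meets a masking manifold.

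Secondly, assume (c). We claim that any two regular paths with the same output satisfy
\begin{equation}\label{order}
\alpha(x(t),u(t))\le\beta(\bar x(t),\bar u(t))\quad\text{for almost every }t .
\end{equation}
Let $I$ be the set of times at which this inequality fails, and choose $Z_0$ containing $X([0,T])$. Condition (M3) holds almost everywhere on $I$. By Lemma \ref{tang}, $X(t)\in Z_i^+$ for almost every $t\in I$ with $X(t)\in Z_i^\circ$. By induction, $X(t)\in Z_i$ for almost every $t\in I$ and every $i$. The last $Z_i$ is empty, so $I$ is a null set.

We now construct the filter. Apply an increasing homeomorphism $[-\infty,\infty]\to[0,1]$ to $\alpha$, $\beta$ and $r$, so that all take values in $[0,1]$. Let $\langle\alpha\rangle$ and $\langle\beta\rangle$ denote time averages along a path on $[0,T]$. For rational $q\in[0,1]$, let $U_q$ be the set of outputs of paths with $\N<\infty$ and $\langle\alpha\rangle>q$. Define $V_q$ in the same way with $\langle\beta\rangle<q$. These sets are continuous images of Borel subsets of the Polish space $C[0,T]\times L^2[0,T]$, and they are disjoint by (\ref{order}). By Lusin's separation theorem \cite[Theorem 14.7]{Kec}, some Borel set $B_q$ contains $U_q$ and misses $V_q$. The Borel function
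$$
\Psi_T(y)=\sup\big(\{0\}\cup\{q:y\in B_q\}\big)
$$
then satisfies $\langle\alpha\rangle\le\Psi_T(y)\le\langle\beta\rangle$ along every path with $\N<\infty$. Set
$$
r(t)=\limsup_{i\to\infty}\Psi_{1/i}\big(y(t-1/i+\cdot)\big).
$$
For any solution and fixed $t>0$, Lemma \ref{typ} shows that $\N<\infty$ almost surely on all windows $[t-1/i,t]$ with $1/i\le t$. By Fubini's theorem and Lebesgue's differentiation theorem, this filter meets the specification.

Thirdly, suppose that the recursion is blocked. Then there is a definable masking manifold $M$ of constant rank. After shrinking it and ordering the coordinates suitably, $M$ is the graph $X_2=\varphi(X_1)$ of a definable $C^3$ map. Put $F(X)=X_2-\varphi(X_1)$. By Lemma \ref{ito} there are definable functions $u,\bar u$, $O$ and $\theta=(\theta_1,\theta_2)\in\R^{2d}$ on $M$ such that $O$ is orthogonal, (M3) holds, and
\begin{equation}\label{sel}
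DF\,\bs\begin{bmatrix}I\\O'\end{bmatrix}=0,\qquad
DF(\bb+\bs\theta)+\tfrac12D^2F[\bs\Xi_O\bs']=0 .
\end{equation}
Shrink $M$ again so that these functions are $C^1$. Let $M_0\subset M$ be the graph over a closed ball, and let $X^0$ be the point over its centre. Projecting $X_1$ onto this ball gives a Lipschitz retraction of $\R^{2n}$ onto $M_0$. Use it to extend $u,\bar u,O,\theta$ from $M_0$ to bounded Lipschitz functions on $\R^{2n}$.

Let $B$ be a $d$-dimensional Wiener process under a measure $\PP^0$, and solve
\begin{equation}\label{pair}
dX=(\bb+\bs\theta)\,dt+\bs\begin{bmatrix}I\\O'\end{bmatrix}dB,\qquad X(0)=X^0,
\end{equation}
with $u,\bar u,\theta$ replaced by zero for $t>1$. The coefficients are locally Lipschitz with linear growth. Let $\zeta$ be the exit time from a small ball around $X^0$. Up to time $\zeta\wedge1$, the drift and diffusion coefficients of $F(X)$ are Lipschitz functions of $X$ that vanish on $M_0$, by (\ref{sel}). They are therefore bounded by $K\|F(X)\|$, and Gronwall's inequality gives $F(X)=0$. Thus
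\begin{equation}\label{conflict}
X\in M_0,\qquad y=\bar y,\qquad\alpha(x,u)>\beta(\bar x,\bar u)\qquad\text{on }[0,\zeta\wedge1].
\end{equation}

Put $dw=dB+\theta_1dt$ and $d\bar w=O'dB+\theta_2dt$. By L\'evy's and Girsanov's theorems, there are measures $\PP$ and $\bar\PP$, both equivalent to $\PP^0$, under which $w$ and $\bar w$, respectively, are Wiener processes. So $(x,u)$ is a solution under $\PP$, and $(\bar x,\bar u)$ is a solution under $\bar\PP$. Equation (\ref{pair}) can be rewritten as a locally Lipschitz equation driven by $w$ alone, or by $\bar w$ alone. This gives the stated adaptedness.

A filter meeting the specification on both solutions would give $\alpha(x,u)\le r=\bar r\le\beta(\bar x,\bar u)$ almost everywhere on $[0,\zeta\wedge1]$, $\PP^0$-almost surely. This contradicts (\ref{conflict}), so (a) fails. Since $\theta$ is bounded, Pinsker's inequality shows that $\PP$ and $\bar\PP$ are within $K\sqrt T$ of $\PP^0$ on $\mathcal F_T$. Also $\PP^0(\zeta\le T)\le KT$. The bound on the output laws follows.

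Finally, for semialgebraic data the restriction to a ball is not needed for definability. Being locally a $C^2$ graph, tangent spaces, ranks and dimensions are all expressed by first-order formulas. Hence (c) is a single sentence in the theory of real closed fields, which is decidable \cite{BPR}. $\square$

\begin{corollary}\label{dich}
Exactly one of the following holds.
\begin{itemize}
\item[\rm(i)] There is no masking manifold with $f\ne0$ and $\bar f=0$. The fault is instantaneously detectable, and the threshold $J_{th}=0$ gives $\mathcal E(T)=0$ for every $T>0$.
\item[\rm(ii)] There is such a manifold, and $\mathcal E(T)\ge1-K\sqrt T$ for $T\le1$.
\end{itemize}
\end{corollary}
\textbf{Proof}: Apply Theorem \ref{main} with $\alpha=\beta=1_{\{f\neq0\}}$. In case (ii), the solutions (\ref{pair}) have $\bar f\equiv0$, and $f\ne0$ throughout $[0,1]$. $\square$

\begin{corollary}\label{pareto}
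Call $\rho>0$ \emph{masked} if there is a masking manifold when the inequality in {\rm(M3)} is replaced by
$$
v=0,\qquad\bar f=0,\qquad\|\bar v\|<\rho\|f\| .
$$
Let $\rho^*\in[0,\infty]$ be the infimum of the masked numbers. For $\gamma,\delta>0$, some filter attains $(\gamma,\delta)$ almost surely if and only if $\delta\le\rho^*\gamma$. For semialgebraic coefficients defined over the rationals, $\rho^*$ is infinite or algebraic, and it can be computed exactly.
\end{corollary}
\textbf{Proof}: The displayed conditions express the inequality in (M3) for $\alpha=\rho\|f\|1_{\{v=0\}}$, with $\beta=\|v\|$ if $f=0$ and $\beta=\infty$ otherwise. If $\rho$ is masked, the continuous function $\|\bar v\|/\|f\|$ has a maximum smaller than $\rho$ on the compact set $M_0$ above. Hence the masked numbers form the open interval $(\rho^*,\infty)$.

If $\rho=\delta/\gamma$ is not masked, multiply the filter of Theorem \ref{main} by $\gamma$ to obtain (\ref{as}). If it is masked, (\ref{as}) contradicts (\ref{conflict}) on the event $\{\zeta>T\}$, which has positive probability for small $T$. For the last claim, keep $\rho$ as a free variable in the quantifier elimination. $\square$

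\begin{remark}
An input that enters the diffusion term, as in the $(x,v,f)$-dependent model of \cite{source}, can be appended to the state if it is absolutely continuous with derivative in $L^2_{loc}$. Theorem \ref{main} applies whenever the enlarged system satisfies Assumption \ref{ass}. Merely measurable inputs in the diffusion term are not covered.
\end{remark}

The filter in Theorem \ref{main} is only measurable. We next show that the criterion also governs the finite-dimensional filters
\begin{equation}\label{bank}
\dot\xi_1=-2\xi_1+y,\qquad\dot\xi_i=-2\xi_i+\xi_{i-1}\ \ (2\le i\le N),\qquad\xi(0)=0,\qquad r=\Phi(\xi),
\end{equation}
with $\Phi$ globally Lipschitz. These filters have finite incremental $L_2$-gain, so they tolerate sufficiently small sensor errors. Let $\psi$ be a continuous semialgebraic function of $x$, or a fault component $f_i$. For $T>0$ define, respectively,
\begin{equation}\label{target}
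z(t)=\psi(x(t))\qquad\text{or}\qquad z(t)=\frac1T\int_{t-T}^tf_i\,ds .
\end{equation}

\begin{theorem}\label{finite}
Such a $\psi$ is reconstructible if and only if, for all $T,\eta,\Lambda>0$, there is a filter (\ref{bank}) with
$$
\PP(|r(t)-z(t)|>\eta)\le\eta
$$
for every $t\ge T$ and every solution satisfying $E\|x(s)\|^2+E\int_{(s-1)^+}^s\|u\|^2\le\Lambda$ for $0\le s\le t$.
\end{theorem}
\textbf{Proof}: Let $\psi$ be reconstructible. For a path $\omega$ on $[0,T]$, write $z(\omega)$ for (\ref{target}) at $t=T$. By (\ref{order}), used in both directions, regular paths with equal outputs have equal $z$. Let $\pi_Jy$ be the first $J$ coefficients of $y$ in an orthonormal basis of $L^2[0,T]$. For every compact set $\K$ of regular paths and every $\varepsilon>0$, there are $J$ and $L$ with
\begin{equation}\label{two}
|z(\omega)-z(\bar\omega)|\le\varepsilon+L\|\pi_J(y-\bar y)\|,\qquad\omega,\bar\omega\in\K .
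\end{equation}
Indeed, otherwise take counterexamples with $J=L\to\infty$ and pass to a convergent subsequence. The values of $z$ converge and the outputs converge weakly. The limit paths would have equal outputs and different $z$.

The function $\Psi(q)=\inf_{\bar\omega\in\K}\{z(\bar\omega)+L\|q-\pi_J\bar y\|\}$ is $L$-Lipschitz, and $|\Psi(\pi_Jy)-z(\omega)|\le\varepsilon$ on $\K$. Take $\varepsilon=\eta/2$. By Lemma \ref{typ}, we can choose $\K$ as a sublevel set of $\N$ that contains the path on $[t-T,t]$ with probability at least $1-\eta/2$, uniformly over the times and solutions in question.

Let $y_t=y(t-T+\cdot)$. Then $\pi_Jy_t$ is a convolution of $y$ with a square integrable kernel supported in $[0,T]$. By completeness of the Laguerre functions, the span of the functions $s^ke^{-2s}$ is dense in $L^2([0,\infty),e^{2s}ds)$. So for each $\varepsilon_1>0$ there are $N$ and a matrix $\hat C$ with
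\begin{equation}\label{lag}
\|\hat C\xi(t)-\pi_Jy_t\|^2\le\varepsilon_1^2\int_0^te^{-2(t-s)}\|y(s)\|^2ds .
\end{equation}
The integral has uniformly bounded expectation. Hence $\Phi(\xi)=\Psi(\hat C\xi)$ works when $\varepsilon_1$ is small.

Conversely, if $\psi$ is not reconstructible, use the solutions (\ref{pair}). They satisfy the moment bound on $[0,1]$ for some $\Lambda$. By compactness of $M_0$, there is $\varepsilon>0$ such that $z(T)-\bar z(T)\ge\varepsilon$ and $r(T)=\bar r(T)$ on $\{\zeta>T\}$, for all $T\le1$. If $2\eta<\varepsilon$, the two error probabilities add up to at least $1-K\sqrt T$. This exceeds $2\eta$ for small $T$ and $\eta$. $\square$

The next result evaluates the criterion for generic noise. Fix an integer $\nu\ge2n+1$. Let $\mathcal S$ be the finite-dimensional space of functions $\sigma(x)=p(x)/(1+\|x\|^2)^\nu$, where $p$ is an $n\times d$ polynomial matrix of degree at most $2\nu$ with $p(0)=0$.

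\begin{theorem}\label{count}
Let $g,h$ be constant, with $[g\ h]$ of full column rank, and let $n_f,d\ge1$. Let $y=l(x)$ with $l_1(x)=x_1$. For all $\sigma$ in an open dense subset of $\mathcal S$ of full measure, the following hold.
\begin{itemize}
\item[\rm(i)] If $n_v+n_f+d\le n$, then $x$, $v$ and $f$ are reconstructible, even if $y=x_1$.
\item[\rm(ii)] If $n_v+n_f+d>n$, then the fault is not instantaneously detectable, even if $y=x$.
\end{itemize}
\end{theorem}
\textbf{Proof}: Here ``generic'' means outside a semialgebraic subset of $\mathcal S$ of positive codimension. If $x\neq0$ and $x\ne\bar x$, some element of $\mathcal S$ has any prescribed $2n$-jet at $x$ and zero $2n$-jet at $\bar x$. To see this, take as numerator a polynomial of degree $2n$ times $\ell_0\ell_1^{2n+1}$, where the affine functions $\ell_0,\ell_1$ vanish at $0,\bar x$, respectively, but not at $x$.

Let $\Theta$ and $Y$ be a scalar and an $\R^n$-valued polynomial in the entries of an $n\times d$ matrix, with $Y(0)=0$. Put $\Theta_0=\Theta(\sigma)$ and $\Theta_{j+1}=D\Theta_j\,Y(\sigma)$. Call $x$ \emph{nondegenerate} if $D\Theta$ and $Y$ are nonzero at $\sigma(x)$. This forces $x\neq0$. The number $\Theta_j(x)$ depends only on the $j$-jet of $\sigma$ at $x$. For $j\ge1$, the derivatives of order $j$ enter through $D\Theta\cdot D^j\sigma(x)(Y,\dots,Y)$. So at a nondegenerate point, $(\Theta_0,\dots,\Theta_{2n})(x)$ is a submersion as a function of the $2n$-jet. For fixed $x\neq\bar x$, each of the systems
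\begin{equation}\label{jets}
\Theta_j(x)=\Theta_j(\bar x)\ \ (0\le j\le2n),\qquad\qquad\Theta_j(x)=0\ \ (0\le j\le2n)
\end{equation}
therefore has codimension $2n+1$ among the $\sigma$ for which $x$ is nondegenerate. The pair $(x,\bar x)$ has only $2n$ parameters. Hence, for generic $\sigma$, the first system has no solution with $x\ne\bar x$ and $x$ nondegenerate, and the second has no nondegenerate solution. We use this for finitely many pairs $(\Theta,Y)$.

(i) Let $M$ be a masking manifold for any specification. Suppose that $M$ is not contained in the diagonal, and shrink it so that $x\ne\bar x$ on $M$. We have $x_1=\bar x_1$. For $\Theta=\Sigma_{11}$ and $Y$ the first column of $\Sigma$, Lemma \ref{rules}(a) gives the first system in (\ref{jets}). Thus $x$ is degenerate, which forces $\Sigma_{11}(x)=\Sigma_{11}(\bar x)=0$ on $M$.

For $\Theta=\sigma_{11}$ and $Y=\sigma_1$, Lemma \ref{rules}(b) now gives the second system at $x$ and at $\bar x$. Hence $\sigma_1(x)=\sigma_1(\bar x)=0$. But a generic $\sigma_1$ has no two distinct zeros with equal first coordinates. Indeed, this imposes $2n$ independent conditions with $2n-1$ free parameters, or $n$ conditions with $n-1$ parameters if one zero is the origin.

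So $M$ lies in the diagonal, and (M3) forces $u\ne\bar u$. By (M2),
\begin{equation}\label{diag}
0\ne[g\ h](u-\bar u)\in\im\sigma(x).
\end{equation}
Let $\Omega$ have full row rank and kernel $\im[g\ h]$. It has at least $d$ rows. By (\ref{diag}), $\sigma(x)\ne0$ and $\rank\Omega\sigma(x)<d$ on $M$. Choose a point of $M$ where this rank takes its largest value $k$. Let $\Theta$ be a $(k+1)$-minor of $\Omega\sigma$ containing a $k$-minor that is nonzero there, or any entry if $k=0$. Let $Y$ be a column of $\sigma$ that is nonzero there. The point is nondegenerate, and Lemma \ref{rules}(b) gives the second system in (\ref{jets}). This contradiction and Theorem \ref{main} prove (i).

(ii) For generic $\sigma$, we have $\rank[\sigma(x)\ g]=\min(n,d+n_v)>n-n_f$ on a nonempty open set $U$. For each $x\in U$ there are thus $f\ne0$ and $\bar v$ with $hf-g\bar v\in\im\sigma(x)$. With $v=0$ and $\bar f=0$, the set $\{(x,x):x\in U\}$ is a masking manifold. $\square$

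\section{Rank-Based Approach for Quasi-Linear Systems}

Consider the special case
\begin{equation}\label{ql}
\begin{cases}
dx=[A_0x+F_0(x)+B_0v+C_0f]\,dt+\sum_{k=1}^dA_kx\,dw_k,\\
y=Hx+D_vv+D_ff,
\end{cases}
\end{equation}
still under Assumption \ref{ass}. Let the rows of $\Omega$ span the left kernel of $[D_v\ D_f]$, and put $H_0=\Omega H$. Then $H_0x=\Omega y$ is measured directly.

\begin{theorem}\label{ranktest}
Let $d=1$.
\begin{itemize}
\item[\rm(a)] If $(H_0,A_1^2)$ is observable, then $x$ is reconstructible. The converse holds if $\rank B_0=n$ and $[D_v\ D_f]=0$.
\item[\rm(b)] Suppose that $(H_0,A_1^2)$ is observable, that $[B_0\ C_0]$ has full column rank, and that its range contains no nonzero $A_1$-invariant subspace. Then $v$ and $f$ are reconstructible.
\end{itemize}
\end{theorem}
\textbf{Proof}: Let $M$ be a masking manifold for any specification, and suppose that $px=p\bar x$ on $M$ for a row vector $p$. By Lemma \ref{rules}(a), each of the functions $q(x)=(pA_1x)^2$ and $\Gamma(px,q)=2q(x)\,pA_1^2x$ takes the same value at $x$ and $\bar x$. So $pA_1^2x=pA_1^2\bar x$ where $q\ne0$. On the interior in $M$ of $\{q=0\}$, both sides vanish by Lemma \ref{rules}(b). By continuity they agree on all of $M$. Induction gives $H_0A_1^{2j}(x-\bar x)=0$ for all $j$. Under observability $M$ therefore lies in the diagonal, and $x$ is reconstructible.

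In (b), relation (\ref{diag}) then gives $0\ne A_1x\in\im[B_0\ C_0]$ on $M$. By Lemma \ref{rules}(b), all $A_1^jx$ with $j\ge1$ lie in this range. They span a nonzero invariant subspace, so no masking manifold exists.

For the converse in (a), let $\mathcal U\ne\{0\}$ be the unobservable subspace of $(H,A_1^2)$, and put
$$
\mathcal V=\{(x,\bar x):x-\bar x\in\mathcal U,\ x+\bar x\in A_1\mathcal U\}.
$$
The outputs agree on $\mathcal V$. If $(x,\bar x)\in\mathcal V$, then $(A_1x,-A_1\bar x)\in\mathcal V$, which gives (M1). The disturbances can make $\bb^\circ=0$, which gives (M2). For some $i$ the set $\mathcal V\cap\{x_i>\bar x_i\}$ is nonempty, and it is a masking manifold for $\alpha=\beta=x_i$. $\square$

For linear systems, homogeneity turns Theorem \ref{finite} into a gain bound with no restriction on the size of the inputs.

\begin{theorem}\label{gain}
Let $F_0=0$, let $d$ be arbitrary, and let (\ref{ql}) be exponentially stable in mean square. Let $\psi$ be a reconstructible linear function of $x$ or a reconstructible fault component, and define $z$ by (\ref{target}). For all $T,\eta>0$ there is a filter (\ref{bank}) with $\Phi(0)=0$ such that every solution satisfies
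$$
E\int_T^\infty|r-z|^2dt\le\eta^2E\Big(\|x(0)\|^2+\int_0^\infty\|u\|^2dt\Big).
$$
If $x(0)=0$ and all signals are extended by zero to $t<0$, the integral on the left may start at $0$.
\end{theorem}
\textbf{Proof}: For a linear system, regularity is preserved under scaling. So $\K=\{\lambda\omega:0\le\lambda\le1,\ \N(\omega)\le1\}$ is a compact set of regular paths. Let $\mu(\omega)=\inf\{\lambda>0:\omega\in\lambda\K\}$. Rescaling (\ref{two}) gives, whenever $\mu(\omega)$ and $\mu(\bar\omega)$ are finite,
$$
|z(\omega)-z(\bar\omega)|\le\varepsilon\mu(\omega)+\varepsilon\mu(\bar\omega)+L\|\pi_J(y-\bar y)\| .
$$
Hence the function
$$
\Psi(q)=\inf_{\mu(\bar\omega)<\infty}\{z(\bar\omega)+\varepsilon\mu(\bar\omega)+L\|q-\pi_J\bar y\|\}
$$
satisfies $|\Psi(\pi_Jy)-z(\omega)|\le\varepsilon\mu(\omega)$. In particular $\Psi(0)=0$, and $\Psi$ is finite and $L$-Lipschitz.

If $\omega$ is a solution, so is $\omega/\lambda$. Lemma \ref{typ}(b), with $\kappa=0$, gives
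$$
\PP(\mu>\lambda)\le\PP(\N(\omega/\lambda)>1)\le KE\min(R/\lambda,1)^3 .
$$
Integration against $2\lambda\,d\lambda$ yields $E\mu^2\le3KER^2$. Applied to the window $[t-T,t]$, this gives
$$
E|\Psi(\pi_Jy_t)-z(t)|^2\le K\varepsilon^2E\Big(\|x(t-T)\|^2+\int_{t-T}^t\|u\|^2ds\Big),
$$
with $K$ independent of $\varepsilon$. By mean square stability, $E\int_0^\infty(\|x\|^2+\|y\|^2)dt\le KE(\|x(0)\|^2+\int_0^\infty\|u\|^2dt)$. Integrate over $t$ and choose $\varepsilon$ small. Then put $\Phi(\xi)=\Psi(\hat C\xi)$, with $L\varepsilon_1$ small in (\ref{lag}). If $x(0)=0$, the zero extension is a solution on $[-T,\infty)$, which proves the last claim. $\square$

This determines the Pareto boundary of the mean square problem for a class of linear systems. Put
$$
\rho_0=\inf\{\|v\|:D_vv=D_ff,\ \|f\|=1\}\in[0,\infty].
$$

\begin{corollary}\label{ms}
Let the system be as in Theorem \ref{gain}, and let $Hx$ be reconstructible. If $\delta/\gamma<\rho_0$, a residual $r=\hat S(y-\Phi(\xi))$, with $\xi$ as in (\ref{bank}) and $\Phi$ Lipschitz, attains $(\gamma,\delta)$ in mean square, and the augmented system is internally stable. If $\delta/\gamma>\rho_0$, no filter with finite incremental $L_2$-gain attains $(\gamma,\delta)$ in mean square.
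\end{corollary}
\textbf{Proof}: Let $S_\varepsilon=(D_vD_v'+\varepsilon I)^{-1/2}$. Then $\|S_\varepsilon D_v\|\le1$ and
$$
\|S_\varepsilon D_ff\|^2=\min_v\{\|v\|^2+\varepsilon^{-1}\|D_ff-D_vv\|^2\}.
$$
If $\delta/\gamma<\rho_0$, compactness shows that the least singular value of $S_\varepsilon D_f$ exceeds $\delta/\gamma$ for small $\varepsilon$. So for a suitable multiple $\hat S$ of $S_\varepsilon$, we have $\|\hat SD_v\|<\gamma$, and the least singular value of $\hat SD_f$ exceeds $\delta$. Now $r=\hat S(D_vv+D_ff)+\hat S(Hx-\Phi(\xi))$, and Theorem \ref{gain} makes the gain of the last term as small as required. The augmented system is a cascade of two stable linear systems.

Conversely, let $D_vv_0=D_ff_0$ with $\|f_0\|=1$, and let $\chi_i=\sqrt i\,1_{[0,1/i]}$. Compare the inputs $(v_0\chi_i,0)$ and $(0,f_0\chi_i)$ from $x(0)=0$. Their $L^1$ norms tend to zero, so by stability $E\int_0^\infty\|x\|^2dt\to0$ for both. The difference of the outputs, and hence of the residuals, tends to zero in the same sense. As $\|\chi_i\|_{L^2}=1$, we get $\delta\le\gamma\|v_0\|$. $\square$

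\section{Examples}

\begin{example}\rm
Consider, for $\lambda^2<3$, the mean square stable system
\begin{align*}
dx_1&=(-2x_1+x_2+v)\,dt+\lambda x_2\,dw,\\
dx_2&=(-2x_2+f)\,dt+\lambda x_3\,dw,\\
dx_3&=-2x_3\,dt+\lambda x_1\,dw,\qquad\qquad y=x_1 .
\end{align*}
If $\lambda=0$ and $x(0)=0$, the disturbance $\bar v=e^{-2t}*f$ reproduces the output of any fault $f$. Let $\lambda\ne0$. The rows $H$, $HA_1^2$, $HA_1^4$ are nonzero multiples of the first, third and second coordinate rows. The plane $\{x_3=0\}$ contains no nonzero $A_1$-invariant subspace. By Theorem \ref{ranktest}, the single output determines $x$, $v$ and $f$.

The reconstruction can be seen directly. Let $q=d[y,y]/dt$, where $[\cdot,\cdot]$ is quadratic covariation. On intervals where $yq\ne0$,
$$
x_3=\frac{1}{2\lambda^2q}\frac{d[y,q]}{dt},\qquad
x_2=\frac1{\lambda^2y}\frac{d[y,x_3]}{dt},\qquad
f\,dt=dx_2+2x_2\,dt-\frac{x_3}{y}(dx_3+2x_3\,dt).
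$$

By Theorem \ref{gain}, filters (\ref{bank}) estimate the moving average $z$ of $f$ with arbitrarily small error gain $\eta$. Every bounded linear filter, on the other hand, has $\eta\ge2/3$. Indeed, a deterministic fault $f$ and the disturbance $\bar v$ above give the same mean output, and hence the same mean residual. Therefore
$$
\|z\|_{L^2}\le\eta(\|f\|_{L^2}+\|\bar v\|_{L^2})\le\tfrac32\eta\|f\|_{L^2},
$$
while the moving average has gain one. An advantage of nonlinear schemes under multiplicative noise was found in a different, discrete-time control problem in \cite{DPRZ}.
\end{example}

\begin{example}\rm
The numerical example of \cite{source} has the form (\ref{ql}) with $n=2$, $F_0(x)=0.5(\sin x_1,\sin x_2)'$ and
$$
H=\begin{bmatrix}0.43&0.15\\-0.09&0.07\end{bmatrix},\qquad
[D_v\ D_f]=\begin{bmatrix}0.35&-3.67\\-0.6&0.51\end{bmatrix}.
$$
Both matrices are invertible. So $D_ff-D_v\bar v=H(\bar x-x)$ has a solution with $f\ne0$ on a nonempty open subset of $\R^4$. On an open set (M1) and (M2) hold trivially. By Corollary \ref{dich}, $\mathcal E(T)\ge1-K\sqrt T$. When the initial state is unknown, no design can make short-window detection reliable for this plant.
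\end{example}

\section{Conclusion}

For It\^o systems satisfying Assumption \ref{ass}, masking manifolds are the only obstruction to exact instantaneous fault detection and reconstruction. They determine the almost sure $H_-/H_\infty$ Pareto set, and their absence allows approximation by finite-dimensional Lipschitz filters. In the generic setting of Theorem \ref{count}, the limit on the number of unknown inputs is set by the state and noise dimensions and does not depend on the number of sensors.

Three questions remain open here. A masking manifold hides a fault only for a positive random time, so the criterion does not settle delayed detection, or the mean square Pareto problem outside the class of Corollary \ref{ms}. Our compactness arguments give no bound on the order or the Lipschitz constant of the filter (\ref{bank}). Finally, rough disturbances and faults in the diffusion term would require a replacement for Lemma \ref{typ}.

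\end{document}
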